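# Polynomial-Time Log-Rank Splitting and Consistency of Survival Forests with Many Labels

Claude

*Autonomous unpublished manuscript*

We prove that the best log-rank split of a factor can be found exactly in polynomial time, for any right-censored data and any number of labels. In a node with $n$ cases and $L$ labels, $O(nL\log n)$ minimum cut computations replace the search over $2^{L-1}-1$ complementary pairs. A fraction $1-\varepsilon$ of the optimum is reached with $O(\varepsilon^{-1/2}\log n)$ cuts. Two NP-hardness results mark the limits of exact splitting. We then prove that random survival forests (RSF) grown from these cuts are consistent for $d$ factors with $o(n)$ labels each, when the hazard is monotone in an additive score. This order is optimal. Forests that draw complementary pairs at random become inconsistent near $n^{1/d}$ labels, even under a Cox model.

## 1 Introduction

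Much of the appeal of tree methods is that they accept variables as they come. A hospital, a diagnosis code or a postal district can be given to a random forest (Breiman, 2001) as a factor, and the trees decide which labels belong together. The difficulty is that a factor with $L$ labels can be split in $2^{L-1}-1$ ways. For regression and two-class problems this was overcome long ago. If the labels are sorted by mean response, one of the $L-1$ splits respecting that order is optimal (Fisher, 1958; Breiman et al., 1984). Recently Yu et al. (2025) gave an efficient exact method for absolute error.

Survival trees (Segal, 1988; LeBlanc and Crowley, 1993) and RSF (Ishwaran et al., 2008) split on the log-rank statistic, for which we know of no comparable result. The obstacle is the variance in the denominator, which depends on the composition of every risk set. Wright and König (2019) report that no ordering method gives equivalent splits for survival outcomes, and propose a heuristic ordering. Sverdrup, Yang and LeBlanc (2025) accelerate splits on ordered variables by approximating the variance.

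Ishwaran and Kogalur (2008) singled out factors with many labels as an unresolved problem. They proved consistency of RSF on a fixed finite feature space, by showing that a tree eventually isolates every point of the space. For large factors they proposed maximizing over a number, "nsplit", of random complementary pairs. They also gave empirical evidence that continuous variables can be treated as finely grained factors. Two questions remained. Can the best split be computed? And does the forest work when the feature space is much larger than the sample?

Later theory addresses other settings. Scornet, Biau and Vert (2015) and Klusowski and Tian (2024) proved consistency of regression forests for additive models, using splits on ordered variables. Cui et al. (2022) showed that covariate-dependent censoring biases log-rank splitting. They proved consistency for continuous features under random splitting, and under a modified rule with assumptions on signal strength and dependence.

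In this paper we answer both questions. The main result is an exact polynomial-time algorithm (Section 3). The log-rank variance is the capacity of a cut in a graph on the labels, so the best split solves a parametric minimum cut problem. That alone is not enough. Such problems can have exponentially many solutions (Carstensen, 1983), and ours lacks the monotonicity used by Gallo, Grigoriadis and Tarjan (1989). The missing ingredient is that risk sets only shrink. We show that this forces solutions at nearby parameter values to be nested, which leaves polynomially many.

Section 4 gives the statistical consequences. With bootstrapping and random variable selection, the resulting forest is consistent for $o(n)$ labels per factor. Dependence among the factors is unrestricted, and censoring may depend on all of them. Random complementary pairs fail much earlier, unless nsplit is exponentially large. Section 5 gives an example and remarks, and Section 6 contains the proofs.

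## 2 Random survival forests algorithm

Each case has an observed time $T$, an event indicator $\delta$, and a feature $\mathbf X=(X_1,\dots,X_d)$, where $X_j$ is a factor with $L_j$ labels. At each node, every factor supplies a collection of *candidate* splits. A split is *admissible* if both daughters contain at least $d_0\ge1$ events. A factor is *available* if it has an admissible candidate.

1. Take $B$ bootstrap samples, one for each tree.
2. At a node, draw $p$ available factors at random, or all of them if there are fewer than $p$. Among their admissible candidates, use one with the largest log-rank statistic.
3. Declare a node terminal when no factor is available.
4. Compute the Kaplan–Meier (KM) estimator in each terminal node. Average over trees to obtain $\hat S_e(t|\mathbf x)$.

To define the statistic, fix a factor and a node with $n$ cases, counted with bootstrap multiplicity. Let $t_1<\dots<t_m$ be the event times. For a set $A$ of labels, let $Y_i(A)$ and $D_i(A)$ be the numbers at risk and failing at $t_i$. Write $Y_i,D_i$ for the totals. The log-rank statistic of the pair $(A,A^c)$ is $Q(A)=U(A)^2/V(A)$, where

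$$U(A)=\sum_i\Big(D_i(A)-\frac{D_iY_i(A)}{Y_i}\Big),\qquad V(A)=\sum_i c_iY_i(A)Y_i(A^c),\qquad c_i=\frac{D_i(Y_i-D_i)}{Y_i^2(Y_i-1)}.$$

Ties are allowed, and $0/0=0$.

A label with nobody at risk at $t_1$ affects neither $Q$ nor admissibility, and may be sent to either daughter. In Section 3 we disregard such labels and let $L$ count the others. We also assume there that $m\ge1$ and $D_1<Y_1$, since otherwise $Q\equiv0$.

## 3 Splitting a factor

The numerator is additive: $U(A)=\sum_{l\in A}u_l$, where $u_l=U(\{l\})$ and $\sum_lu_l=0$. Its maximum $U_+$ is attained at $A_+=\{l:u_l>0\}$. For the denominator,

$$V(A)=\sum_{l\in A,\ k\notin A}w_{lk},\qquad w_{lk}=\sum_ic_iY_i(\{l\})Y_i(\{k\})>0.\tag{1}$$

The $w_{lk}$ are the negated off-diagonal entries of the classical $L$-sample log-rank covariance matrix. We read them as edge weights. For $\beta>0$ define

$$F_\beta(A)=2U(A)-\beta V(A).$$

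Maximizing $F_\beta$ takes one minimum cut, by the standard construction of Picard and Ratliff (1975). Join labels $l,k$ with capacity $\beta w_{lk}$. Join a source to $l$ with capacity $2u_l$ if $u_l>0$, and join $l$ to a sink with capacity $-2u_l$ if $u_l<0$. The cut placing $A$ on the source side has capacity $2U_+-F_\beta(A)$.

The $u_l$ have both signs, so maximizers need not move monotonically with $\beta$. The following local property takes the place of monotonicity.

**Lemma 1.** *Let $A$ maximize $F_\beta$ and let $A'$ maximize $F_{\beta'}$. If $\max(\beta,\beta')\le(1+1/n)\min(\beta,\beta')$, then $A\subseteq A'$ or $A'\subseteq A$.*

**Theorem 1.** *Consider any right-censored data with $n$ cases and $L$ labels.*

*(a) A split maximizing $Q$ can be found with $O(nL\log n)$ minimum cuts in graphs with $L+2$ vertices. This takes $O(nL^4\log n)$ arithmetic operations on rationals of polynomial length.*

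*(b) For $0<\varepsilon<1$, a split with $Q\ge(1-\varepsilon)\max Q$ can be found with $O(\varepsilon^{-1/2}\log n)$ such cuts.*

*(c) Both statements hold for maximization over admissible splits, with the cost multiplied by $L^{2d_0}$.*

Thus, for every fixed $d_0$, the forest defined by exhaustive search can be grown in polynomial time.

The algorithm in (a) produces $O(nL\log n)$ sets that include a maximizer of $F_\beta$ for every $\beta$ in

$$J=[\,4U_+/n,\ 2nU_+\,].\tag{2}$$

We call this collection the *cut list*, and take it to be empty if $U_+=0$. It plays the part that the $L-1$ ordered splits play in regression. As with ordered splits, one can impose any $d_0$ at no extra cost by keeping the best admissible member of the list.

The next result explains the form of Theorem 1. Unless $\mathrm P=\mathrm{NP}$, the exact running time cannot be polynomial in the size of a life table, and the restriction to fixed $d_0$ cannot be dropped.

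**Theorem 2.** *(a) Maximizing $Q$ is NP-hard when the input is a life table, with the counts $Y_i(\{l\})$ and $D_i(\{l\})$ written in binary.*

*(b) Maximizing $Q$ over admissible splits is NP-hard when $d_0$ is part of the input, even if cases are listed individually.*

## 4 Properties of survival forests

We now let the number of labels grow with the size $n$ of the learning sample.

### 4.1 Assumptions

The learning data are i.i.d. copies of $(\mathbf Z,T,\delta)$, and the forest sees a function $\mathbf X$ of the covariate $\mathbf Z$. For genuine factors $\mathbf X=\mathbf Z$. For continuous variables $\mathbf X$ is a discretization. Let $\mu$ be the law of $\mathbf X$, and put $\Lambda=L_1+\dots+L_d$.

As usual $T=\min(T^o,C)$ and $\delta=I(T^o\le C)$. Follow-up ends at time 1, so $C\le1$. The target is $S(t|\mathbf Z)=\mathbb P\{T^o>t|\mathbf Z\}$. The distribution may change with $n$, while $d$ and the constants $M\ge1$ and $\rho>0$ stay fixed.

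**(A1)** $T^o$ and $C$ are independent given $\mathbf Z$, and $\mathbb P\{T\ge1|\mathbf Z\}\ge\rho$.

**(A2)** On $[0,1]$ the hazard is $\alpha(t|\mathbf Z)=a(t,f(\mathbf Z))$, where $0\le f\le1$, $1/M\le a\le M$, and
$$0\le a(t,v')-a(t,v)\le M(v'-v)\qquad\text{for }0\le v\le v'\le1.$$

**(A3)** There are functions $f_j\ge0$ with $\sum_j\max f_j\le1$ and $\mathbb E|f(\mathbf Z)-\sum_jf_j(X_j)|\to0$.

After rescaling the score, these conditions cover Cox, additive hazards and proportional odds models with bounded main effects and a baseline bounded above and below. Neither $a$ nor $f$ is known to the forest. Nothing is assumed about $\mu$.

### 4.2 Uniform consistency with many labels

**Theorem 3.** *Assume (A1)–(A3), $\Lambda/d_0\to0$ and $d_0/n\to0$. Suppose the candidates for each factor include its cut list. Then, for any $B\ge1$ and $1\le p\le d$,*

$$\mathbb E\sup_{0\le t\le1}\big|\hat S_e(t|\mathbf X)-S(t|\mathbf Z)\big|\to0,\tag{3}$$

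*where $(\mathbf Z,\mathbf X)$ is independent of the forest.*

The theorem covers exhaustive search. It also covers the forest that uses only cut lists, which runs in polynomial time for every $d_0$. A suitable $d_0$ exists whenever $\Lambda=o(n)$, so the feature space may have nearly $n^d$ points.

The order $o(n)$ cannot be improved. Suppose $X_1$ is uniform on at least $cn$ labels, each assigned one of two constant hazards by a fair coin. With probability bounded away from zero, the label of a new case is absent from the learning data, which then say nothing about its hazard. Hence no estimator satisfies (3) for all such assignments.

### 4.3 Inconsistency under random complementary pairs

Now suppose each factor supplies at most $s=s_n$ random candidates at each node. A candidate is formed by sending each label left or right by a fresh fair coin. This includes labels that have no cases in the node.

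Let $L$ be even and let $\mathbf Z=\mathbf X$ be uniform on $\{1,\dots,L\}^d$. Put $\sigma(l)=-1$ for $l\le L/2$ and $\sigma(l)=1$ otherwise. Take $C=1$ and, for any fixed $\theta>0$,

$$\alpha(t|\mathbf x)=\exp\Big(\theta\sum_{j=1}^d\sigma(x_j)\Big).\tag{4}$$

This Cox model satisfies (A1)–(A3).

**Theorem 4.** *If $L/\{n^{1/d}\log(ns)\}\to\infty$, then under (4) the expectation in (3) has a positive lower limit. This holds for all $B$, $p$ and $d_0$, and for every rule that selects among the candidates of the current node.*

Take $L\asymp n^\gamma$ with $1/d<\gamma<1$. Cut lists then give a consistent forest in polynomial time, while random pairs fail whenever $\log s=o(n^{\gamma-1/d})$.

Model (4) also arises by binning $d$ uniform variables, each of which changes the hazard at its median. Treating continuous variables as factors therefore requires a limit on granularity when pairs are drawn at random.

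## 5 An example

Sorting the labels can miss almost all of the log-rank statistic, even when $L=3$. Fix a small rational $\varepsilon>0$, and let $N\to\infty$ through values that make the following counts integers.

Labels 1 and 3 have $N$ cases each, and label 2 has $N^2$. At $t_1$ a fraction $\varepsilon$ of label 2 fails and the rest of that label is censored. At $t_2$, fractions $1/2+2\varepsilon$ of label 1 and $1/2-2\varepsilon$ of label 3 fail, and the remaining cases are censored. Then

$$(u_1,u_2,u_3)/N\to(\varepsilon,2\varepsilon,-3\varepsilon),\qquad V(\{2\})/N\to2\varepsilon(1-\varepsilon),\qquad V(\{1\})=V(\{3\})\ge N/8.$$

Label 2 lies in the middle whether we sort by the ratio of observed to expected events or by mean log-rank score. Both ordered splits have $Q\le(72\varepsilon^2+o(1))N$, whereas $Q(\{2\})\ge(2\varepsilon+o(1))N$. Sorting attains at most a fraction $36\varepsilon+o(1)$ of the optimum.

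### 5.1 Remarks

1. Lemma 1 does not depend on the values of the $u_l$ or of the positive $c_i$. Theorem 1 therefore extends to the Gehan and Peto–Prentice statistics. Their weights vary by a factor of at most $n$, which widens $J$ only polynomially.

2. The proof of Theorem 3 uses only one candidate per factor, and $A_+$ could serve in that role. So the theorem also holds for the two sorting rules of the example, when they are recomputed in each node. Exactness is the additional guarantee supplied by Theorem 1.

3. The exponent $1/d$ in Theorem 4 is sharp. Suppose $L^d\log n=o(n)$, $d_0=1$ and $s\ge2\log_2n$. With probability tending to one, every point of the feature space carries an event, and every node with two or more points has an admissible candidate. The tree then isolates every point, and consistency follows as in Ishwaran and Kogalur (2008).

## 6 Proofs

*Proof of Lemma 1.* Suppose $P=A\setminus A'$ and $P'=A'\setminus A$ are both nonempty. Put
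$$w=\sum_{l\in P,\ k\in P'}w_{lk}=\sum_ic_iY_i(P)Y_i(P')>0.$$
Risk sets decrease, so $\{i:Y_i(P)>0\}$ and $\{i:Y_i(P')>0\}$ are initial segments. By symmetry we may assume that $Y_i(P')\ge1$ whenever $Y_i(P)>0$. Then

$$V(P)\le n\sum_ic_iY_i(P)\le nw.\tag{5}$$

Let $\Delta=V(A\cup A')-V(A')$. From (1),
$$|\Delta|\le V(P),\qquad V(A)-V(A\cap A')=\Delta+2w.$$
The inequalities $F_\beta(A)\ge F_\beta(A\cap A')$ and $F_{\beta'}(A')\ge F_{\beta'}(A\cup A')$ now read
$$\beta(\Delta+2w)\le2U(P)\le\beta'\Delta.$$
With (5), this gives $2\beta w\le|\beta'-\beta|\,nw\le\beta w$, a contradiction. □

*Proof of Theorem 1.* If $U_+=0$, every split is optimal, so assume $U_+>0$. For every nonempty proper set $A$,

$$\frac1{2n}\le\frac{D_1(Y_1-D_1)}{Y_1^2}=c_1(Y_1-1)\le V(A)\le\frac14\sum_iD_i\le\frac n4.\tag{6}$$

Expanding $(U-\beta V)^2\ge0$ shows that

$$Q(A)\ge\beta F_\beta(A).\tag{7}$$

This also holds for the empty and full sets, where both sides vanish.

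Let $A^*$ maximize $Q$. Passing to the complement if necessary, assume $U(A^*)>0$. Put $\beta^*=U(A^*)/V(A^*)$. By (6), $\beta^*\le2nU_+$ and
$$\beta^*=\frac{Q(A^*)}{U(A^*)}\ge\frac{Q(A_+)}{U_+}=\frac{U_+}{V(A_+)}\ge\frac{4U_+}n.$$
Thus $\beta^*\in J$. If $A$ maximizes $F_\beta$, then (7) gives

$$Q(A)\ge\beta F_\beta(A^*)=Q(A^*)\big\{1-(1-\beta/\beta^*)^2\big\}.\tag{8}$$

*Part (b).* The endpoints of $J$ have ratio $n^2/2$. A geometric grid on $J$ with ratio $1+\sqrt\varepsilon$ has $O(\varepsilon^{-1/2}\log n)$ points, and one of them satisfies $|1-\beta/\beta^*|\le\sqrt\varepsilon$. Maximize $F_\beta$ at every grid point and apply (8).

*Part (a).* Cover $J$ by $O(n\log n)$ intervals whose endpoints have ratio $1+1/n$. By Lemma 1, the sets that maximize $F_\beta$ somewhere in one such interval form a chain. A chain has at most $L+1$ members. Hence only $O(nL\log n)$ sets are maximizers anywhere in $J$.

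We trace the convex function $\beta\mapsto\max_AF_\beta(A)$ by the method of Eisner and Severance (1976). Start with maximizers at the endpoints of $J$. Given maximizers $A,A'$ at the ends of an interval, proceed as follows.

- If one of them is optimal at both ends, convexity makes it optimal throughout, and we stop.
- Otherwise their lines cross at an interior point. Compute a maximizer $A''$ there. If it ties with $A$ and $A'$, those two sets cover the interval, and we stop.
- If it does better, record it and treat the two subintervals recursively.

In the last case $V(A'')$ lies strictly between $V(A)$ and $V(A')$. The recorded sets are therefore distinct, and the recursion uses $O(nL\log n)$ cuts. Together with the two initial maximizers, these sets form the cut list. It contains a maximizer of $F_{\beta^*}$, which maximizes $Q$ by (8).

The weights take $O(nL^2)$ operations after sorting, and a cut takes $O(L^3)$ (Goldberg and Tarjan, 1988). All $u_l$ and $w_{lk}$ have common denominator $(n!)^3$. Each value of $\beta$ used is an endpoint of $J$ or equals $2\{U(A)-U(A')\}/\{V(A)-V(A')\}$. All numbers thus have polynomial length.

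*Part (c).* Enumerate the ordered pairs of disjoint label sets $I,O$, each having at most $d_0$ labels and at least $d_0$ events. There are at most $L^{2d_0}$ pairs. The admissible sets are exactly the members of the families $\{A:I\subseteq A\subseteq O^c\}$.

Within a family, $F_\beta$ is maximized by merging $I$ with the source and $O$ with the sink. Each family is closed under union and intersection, so Lemma 1 holds within it. Redefine $U_+$ and $A_+$ by maximizing $U$ over the family, and run the preceding algorithms whenever $U_+>0$. If the admissible optimum is positive, some family contains an optimizer with $U>0$, and the arguments above apply to that family. Otherwise any admissible split is optimal. □

*Proof of Theorem 2.* Both reductions are from unweighted maximum cut, which is NP-hard (Garey, Johnson and Stockmeyer, 1976). Let $G$ have vertices $1,\dots,r$ and $e\ge1$ edges.

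*Part (a).* We decide whether some bipartition of $G$ leaves at most $k\le e$ edges uncut. Each variable is represented by two labels, as in roof duality (Hammer, Hansen and Simeone, 1984).

Use labels $i^+,i^-$ for $0\le i\le r$, and put $a_i=3(k+1)4^{r-i}$. Since $\sum_{j>i}a_j\le a_i/3$, every nonempty $Z\subseteq\{0,\dots,r\}$ satisfies
$$\Gamma(Z):=\sum_{i\in Z}a_i^2-2\sum_{i<j;\ i,j\in Z}a_ia_j\ \ge\ \frac13\sum_{i\in Z}a_i^2\ \ge\ 2k+2.$$
For $i<j$, give each of the edges $i^+j^-$ and $i^-j^+$ weight $2a_ia_j$, increased by 1 if $ij$ is an edge of $G$. Give $0^+0^-$ weight $\Gamma(\{0,\dots,r\})-2k-1$. This graph is connected. Let $V_0$ be its cut function.

For a nonempty proper set $A$, define
$$s_i=I(i^+\in A)-I(i^-\in A),\qquad U_0=\sum_ia_is_i,\qquad Z=\{i:s_i=0\}.$$
Unless $i,j\in Z$, exactly $1+s_is_j$ of the two edges between these pairs are cut. There are three cases.

- If $Z$ is empty, then $V_0-U_0^2=2q-2k-1$, where $q$ counts the edges $ij$ of $G$ with $s_i=s_j$.
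- If $Z$ is nonempty and $0\notin Z$, then $V_0-U_0^2\ge\Gamma(Z)-2k-1\ge1$.
- If $0\in Z$, then $V_0\ge2a_0\sum_{j\notin Z}a_j\ge6U_0^2$. Also $V_0\ge1$, so $V_0-U_0^2\ge1$.

Thus $V_0-U_0^2$ is always a nonzero integer. It is negative for some $A$ exactly when the required bipartition exists.

Now build a life table with one event time for each weighted edge and one for each index $i$, say $m$ times in all. At the $v$th time, the *dominant* labels have $N^{2(m-v)+2}$ cases at risk and the others have $N^{2(m-v)+1}$. At the time for an edge of weight $w$, its endpoints are dominant and have $2w$ deaths each. At the time for index $i$, only $i^-$ is dominant, and $i^+$ has $a_i$ deaths. If $N$ exceeds the total number $W$ of deaths, censoring can produce these risk sets.

As $N\to\infty$, an edge time contributes $0$ to $U$, and contributes $w$ or $0$ to $V$ according as the edge is cut or not. An index time contributes $a_is_i$ to $U$ and $0$ to $V$. Each proportion $Y_v(A)/Y_v$ is within $L/N$ of its limit, and $(Y_v-D_v)/(Y_v-1)=1+O(W/N)$. Hence, uniformly in $A$,
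$$V-U^2=V_0-U_0^2+O(LW^2/N).$$
An integer $N$ of polynomial length makes the error less than $1/2$. Then $\max Q>1$ if and only if the bipartition exists.

*Part (b).* Add $r+2$ isolated vertices to $G$, two of which are called $a$ and $b$. The $L=2r+2$ vertices are the labels. The largest cut among bisections separating $a$ from $b$ is the maximum cut of $G$.

Use $m=2e$ event times. The two times belonging to an edge $ll'$ carry the vectors $z_i=\pm(\mathbf 1_l-\mathbf 1_{l'})$. Let $N$ be a sufficiently large constant multiple of $m^2$, and set
$$D_i(\{l\})=N-3i+z_i(l),\qquad Y_i(\{l\})=ND_i(\{l\}).$$
These counts are feasible, because $Y_i(\{l\})-Y_{i+1}(\{l\})\ge N>D_i(\{l\})$. There are at most $LN^2$ cases. Every $u_l$ is zero, and every label has the same number $K\ge3$ of events.

At $t_1$, move one death from $b$ to $a$, leaving the risk sets unchanged. Now $u_a=1$, $u_b=-1$, and the other $u_l$ vanish. With $d_0=LK/2-1$, the admissible splits are exactly the bisections. For a bisection, $Q=1/V$ if $a$ and $b$ are separated and $Q=0$ otherwise. Moreover,
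$$V(A)=N^2\sum_ic_i\big\{D_i^2/4-z_i(A)^2\big\},\qquad c_i=\frac{N-1}{N^2\{NL(N-3i)-1\}},$$
where $z_i(A)=\sum_{l\in A}z_i(l)$. The square $z_i(A)^2$ indicates whether the edge belonging to time $i$ is cut. Our choice of $N$ gives $\max c_i/\min c_i<1+1/e$. Minimizing $V$ therefore maximizes the number of cut edges. □

*Proof of Theorem 3.* By the triangle inequality it suffices to treat one tree.

*Step 1: Uniform approximation in nodes.* Every node is a *box*, meaning a product of label sets. There are at most $2^\Lambda$ boxes. Write $1_h=I(\mathbf X\in h)$, $y=\mathbb P\{T\ge t|\mathbf Z\}$ and $\alpha=\alpha(t|\mathbf Z)$. For $\mu(h)>0$ define
$$y_h(t)=\frac{\mathbb E[1_hy]}{\mu(h)},\qquad\alpha_h(t)=\frac{\mathbb E[1_hy\alpha]}{\mathbb E[1_hy]},\qquad R(h)=\int_0^1\mathbb E\big[1_hy(\alpha-\alpha_h)^2\big]dt.$$
Then $\rho\le y_h\le1$, $1/M\le\alpha_h\le M$ and $R(h)\le M^2\mu(h)$.

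Let $n_h$ be the number of bootstrap cases in $h$. Let $\bar Y_h(t)$ be the proportion of them at risk at $t$, and $\bar N_h(t)$ the proportion with an event by $t$. Call $h$ *large* if $\max\{n_h,n\mu(h)\}\ge d_0$. We claim that, for some $\varepsilon_n\to0$ and with probability tending to one, all large boxes satisfy

$$\Big|\frac{n_h}{n\mu(h)}-1\Big|+\sup_{t\le1}|\bar Y_h(t)-y_h(t)|+\sup_{t\le1}\Big|\bar N_h(t)-\int_0^ty_h\alpha_h\Big|\le\varepsilon_n.\tag{9}$$

Encode the outcome as the real number $T+2\delta$, and fix $0<\varepsilon<1/2$. We use the Dvoretzky–Kiefer–Wolfowitz inequality: an empirical distribution function based on $k$ observations has uniform error above $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$ (Massart, 1990).

Consider a sample of size $n$ from any law, and a box with expected count at least $d_0/4$. By this inequality and Chernoff's bound, its count has relative error at most $\varepsilon$ and its outcome distribution function has error at most $\varepsilon$, except with probability $O(e^{-c\varepsilon^2d_0})$. Here $c>0$ is absolute. With the same exceptional probability, a box with smaller expected count has observed count below $d_0/2$.

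Since $\Lambda=o(d_0)$, a union bound gives both approximations for all boxes whose observed or expected count is at least $d_0/2$. Apply this to the learning sample, and then conditionally to the bootstrap sample. A large box qualifies at both stages. By (A1), the population counterpart of $\bar N_h(t)$ is $\int_0^ty_h\alpha_h$. Letting $\varepsilon$ decrease slowly proves (9).

From now on, condition on samples satisfying (9). All $o(1)$ terms are uniform over these samples and over the boxes involved.

*Step 2: A large statistic reduces $R$.* Let $h$ be split into large boxes $g,g'$. Put $\pi=\mu(g)\mu(g')/\mu(h)$ and $\omega=y_gy_{g'}/y_h$. Because $y_h$ lies between $y_g$ and $y_{g'}$, we have $\rho\le\omega\le1$. By (9), the jumps of $\bar N_h$ are $o(1)$. The definitions therefore give
$$U=\frac{n_gn_{g'}}{n_h}\int\frac{\bar Y_{g'}\,d\bar N_g-\bar Y_g\,d\bar N_{g'}}{\bar Y_h},\qquad V=(1+o(1))\frac{n_gn_{g'}}{n_h}\int\frac{\bar Y_g\bar Y_{g'}}{\bar Y_h^2}\,d\bar N_h.$$
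The population integrands are products of bounded monotone functions, so their variation is bounded in terms of $\rho$. Integration by parts and (9) yield

$$\frac Un=\pi\Big\{\int_0^1\omega(\alpha_g-\alpha_{g'})+o(1)\Big\},\qquad\frac Vn=\pi\Big\{\int_0^1\omega\alpha_h+o(1)\Big\}.\tag{10}$$

Decomposing a weighted variance at each $t$ gives
$$R(h)-R(g)-R(g')=\pi\int_0^1\omega(\alpha_g-\alpha_{g'})^2\ge0.$$
Since $\int\omega\alpha_h\ge M^{-1}\int\omega\ge\rho/M$, the Cauchy–Schwarz inequality implies

$$Q/n\le M\{R(h)-R(g)-R(g')\}+o(1).\tag{11}$$

*Step 3: A node with large $R$ has a good candidate.* Fix $\eta>0$ and let $R(h)\ge\eta$. For $g\subseteq h$ put
$$u(g)=\int_0^1\mathbb E[1_gy(\alpha-\alpha_h)]\,dt.$$
When $g$ and $g'=h\setminus g$ have positive measure, this equals $\pi\int\omega(\alpha_g-\alpha_{g'})$. Otherwise it is zero. In particular $u(g)\le M\min\{\mu(g),\mu(g')\}$.

By (A2), any two covariate values satisfy $(\alpha-\alpha')^2\le M(f-f')(\alpha-\alpha')$. Average this over two independent draws from the law of $\mathbf Z$ weighted by $1_hy$, and integrate over $t$. We obtain
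$$\frac{R(h)}M\le\int_0^1\mathbb E[1_hy\,f\,(\alpha-\alpha_h)]\,dt=\sum_j\int_0^{\max f_j}u\big(h\cap\{f_j>v\}\big)\,dv+o(1),$$
where the equality uses (A3). The ranges of integration on the right have total length at most one. So some split on some factor $j$ has $u(g)\ge R(h)/M-o(1)$.

Both daughters of this split have measure bounded below, and are large because $d_0=o(n)$. By (10), factor $j$ satisfies

$$U_+\ge n\{R(h)/M-o(1)\}.\tag{12}$$

Its cut list contains a maximizer $A$ of $F_\beta$ at $\beta=4U_+/n_h$. By (6), $F_\beta(A)\ge F_\beta(A_+)\ge U_+$. Using (7),

$$U(A)\ge U_+/2,\qquad Q(A)\ge4U_+^2/n_h.\tag{13}$$

We check that $A$ is admissible. Its own daughter has at least $U(A)$ cases. If the other daughter has $n'$ cases, then
$$U(A)=-U(A^c)\le\sum_i\frac{D_iY_i(A^c)}{Y_i}\le\frac{n'}{\bar Y_h(1)}\le\frac{2n'}\rho.$$
Both daughters thus contain a fixed positive fraction of the sample. By (9), a fraction at least $\rho/M-o(1)$ of their cases are events. So $A$ is admissible for large $n$.

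It follows that $h$ is not terminal, and factor $j$ is drawn with probability at least $1/d$. When it is drawn, the selected split has statistic at least $Q(A)$. That split is admissible, so its daughters $g,g'$ are large. Combining (9) and (11)–(13) gives, for large $n$,

$$R(h)-R(g)-R(g')\ge\frac{R(h)^2}{M^3\mu(h)}.\tag{14}$$

*Step 4: Iteration.* We use a recursion of the kind developed for regression by Klusowski and Tian (2024). Let $\Pi_k$ be the partition obtained by stopping the tree at depth $k$. Let $r_k$ be the expectation of $\sum_{h\in\Pi_k}R(h)$ over the randomness of the tree.

Nodes with $R(h)<\eta$ contribute at most $2^k\eta$ to this sum. By (14), the Cauchy–Schwarz inequality and Jensen's inequality,
$$r_k-r_{k+1}\ge\frac{(r_k-2^k\eta)_+^2}{dM^3}.$$
Since $r_k$ decreases and $r_0\le M^2$, summing over $k<K$ gives
$$r_K\le2^K\eta+(dM^5/K)^{1/2}.$$
Further splitting cannot increase the sum of $R$. Let $n\to\infty$, then $\eta\to0$, then $K\to\infty$. For the set $\mathscr T$ of terminal nodes we obtain

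$$\mathbb E\sum_{h\in\mathscr T}R(h)\to0.\tag{15}$$

*Step 5: Terminal estimates.* Every terminal node is large. As in Step 2, its Nelson–Aalen estimator $\int_0^td\bar N_h/\bar Y_h$ equals $\int_0^t\alpha_h+o(1)$ uniformly in $t$, and has jumps of size $o(1)$. Its KM estimator therefore equals $\exp(-\int_0^t\alpha_h)+o(1)$. Given the tree, the mean uniform error is at most
$$\sum_{h\in\mathscr T}\int_0^1\mathbb E\big[1_h|\alpha-\alpha_h|\big]dt+o(1)\le\Big\{\rho^{-1}\sum_{h\in\mathscr T}R(h)\Big\}^{1/2}+o(1).$$
Now apply (15). The error is at most one when (9) fails, so (3) follows. □

*Proof of Theorem 4.* Let $\chi(\mathbf x)=\prod_j\sigma(x_j)$. Under (4),
$$\int S(t|\mathbf x)\chi(\mathbf x)\,\mu(d\mathbf x)=-t(\sinh\theta)^d+O(t^2).$$
The integral does not depend on $L$. Fix $t\in(0,1]$ at which it is nonzero. We show that the corresponding integral for the forest tends to zero in mean.

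Put $\ell=\log(ns)$, and choose $m=m_n$ with $m/\ell\to\infty$ and $n(m/L)^d\to0$. A tree has at most $n$ terminal nodes and at most $2n$ nodes in all.

Consider a candidate for a factor whose label set in the current node is $A$, with $|A|=k$. Let $A^\pm=\{l\in A:\sigma(l)=\pm1\}$. Let $e_\pm$ be the number of labels of $A^\pm$ sent left, minus $|A^\pm|/2$. Conditionally on the past, Hoeffding's inequality gives
$$\mathbb P\big\{\max(|e_+|,|e_-|)>\sqrt{k\ell}\,\big\}\le4e^{-2\ell}.$$
Hence, except with probability $8d/(ns)$, every candidate in the tree satisfies $|e_\pm|\le\sqrt{k\ell}$. Work on this event.

Write $\bar\sigma(A)$ for the mean of $\sigma$ over $A$. If $k\ge64\ell$, each daughter label set $A'$ has size between $k/4$ and $3k/4$, and
$$|\bar\sigma(A')-\bar\sigma(A)|=\frac{\big|(1-\bar\sigma(A))e_+-(1+\bar\sigma(A))e_-\big|}{|A'|}\le8\sqrt{\ell/k}.$$
Let $h=A_1\times\dots\times A_d$ be a terminal node with $|A_j|>m$ for some $j$. At the root $\bar\sigma=0$. Summing over the splits on factor $j$ that lead to $h$ gives, for large $n$,
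$$\big|\mathbb E[\chi(\mathbf X)\,|\,\mathbf X\in h]\big|\le|\bar\sigma(A_j)|\le8\sqrt{\ell/m}\,\sum_{i\ge0}(3/4)^{i/2}\le60\sqrt{\ell/m}.$$
The other terminal nodes have total measure at most $n(m/L)^d$.

The prediction of a tree lies in $[0,1]$ and is constant on each terminal node. Averaging over trees,
$$\mathbb E\Big|\int\hat S_e(t|\mathbf x)\chi(\mathbf x)\,\mu(d\mathbf x)\Big|\le60\sqrt{\ell/m}+n(m/L)^d+\frac{8d}{ns}\to0.$$
Since $|\chi|=1$, the lower limit of the expectation in (3) is at least $|\int S(t|\mathbf x)\chi(\mathbf x)\,\mu(d\mathbf x)|>0$. □
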